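\documentclass[10pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\tP}{\tilde{\mathbb P}}
\newcommand{\tE}{\tilde{\mathbb E}}
\newcommand{\sP}{{\mathscr P}}
\newcommand{\sS}{{\mathscr S}}
\newcommand{\sT}{{\mathscr T}}
\newcommand{\sU}{{\mathscr U}}
\newcommand{\sB}{{\mathscr B}}
\newcommand{\sC}{{\mathscr C}}
\newcommand{\sF}{{\mathscr F}}
\newcommand{\sL}{{\mathscr L}}
\newcommand{\dd}{{\rm d}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{{\boldsymbol 1}}
\newcommand{\vb}{\vspace{3mm}}

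\title[Quasi-stationary workload in L\'evy-driven networks]{Long busy periods and quasi-stationary workload\\ in light-tailed L\'evy-driven networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a stable network of storage systems with L\'evy input and arbitrary routing, feedback included, conditional on the event $\{T>t\}$ that a given set of nodes stays busy throughout $[0,t]$. The input is assumed to satisfy a Cram\'er condition and to be spread out. For a network started in stationarity we also assume that its coordinates are positively dependent, as they are for subordinator inputs and for independent inputs; an example shows that this cannot be omitted. We prove that $\PP(T>t)\sim c\,t^{-\kappa}e^{-\gamma t}$, and that the workload vectors at times $0$ and $t$ converge jointly to a product law, with an explicit (possibly empty) set of workloads at time $t$ escaping to infinity. The rate $\gamma$ is given by a convex program, which also identifies the nodes that the conditioning makes critically loaded. For almost all service rates $\kappa=p+k/2$, where $k$ is the number of these nodes and $p$ is the harmonic exponent of a $k$-dimensional cone. Already for two nodes in tandem, $\kappa$ can be irrational.
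\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Take $d$ buffers that receive work from outside and pass it on to one another. A fraction $p_{jk}$ of the output of node $j$ goes to node $k$, where $P=(p_{jk})$ is substochastic and $P^n\to0$. With $R:=I-P^\top$, the workload vector is
\begin{equation}\label{sk}
Q(t)=Q(0)+X(t)+RL(t)\ge0 .
\end{equation}
Here the net input $X$ is a L\'evy process in $\RR^d$, and $L_j$ starts at $0$, is nondecreasing, and increases only when $Q_j=0$. The standard example is $X(t)=J(t)-Rct$, with $J$ a multivariate subordinator and $c$ the vector of service rates. If $R^{-1}\EE X(1)<0$, then the law of $Q(t)$, started from the empty state, converges to a stationary law $\pi$ \cite{KW}. We write $\PP_x$ when $Q(0)=x$, and $\PP_\pi$ when $Q(0)$ has law $\pi$.

Fix a nonempty set $A$ of nodes, for instance a single node, and let
\[T:=\inf\{t\ge0:\ Q_i(t)=0\text{ for some }i\in A\}.\]
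We ask how fast $\PP_\pi(T>t)$ decays, and whether the \emph{quasi-stationary distribution}
\[\mu(\dd x,\dd z):=\lim_{t\to\infty}\PP_\pi(Q(0)\in\dd x,\ Q(t)\in\dd z\mid T>t)\]
exists. The conditioning may overload some nodes, so the limit is taken weakly on $\RR_+^d\times[0,\infty]^d$.

\vb

For one node this problem was posed by Mandjes, Palmowski and Rolski \cite{MPR}. For spectrally one-sided input, under a Cram\'er condition and an analyticity condition, they showed that $\mu$ is a product measure and that $\PP_\pi(T>t)\sim c\,t^{-3/2}e^{-\gamma t}$. Palmowski and Vlasiou \cite{PV} found the speed of convergence. For a fixed initial workload we refer to Iglehart \cite{Ig}, Kyprianou and Palmowski \cite{KP}, and Denisov and Shneer \cite{DS}. All this work rests on the Wiener--Hopf factorization, which is not available for general networks; there even $\pi$ is usually unknown. D\k{e}bicki, Dieker and Rolski \cite{DDR} computed transforms for workloads and busy periods in tree networks with suitably ordered inputs. Miyazawa and Rolski \cite{MR} obtained the tail of $\pi$ for two nodes in tandem, and Foss, Miyazawa and Yuan \cite{FMY} studied the busy period of an entire generalized Jackson network with heavy tails.

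When $A$ contains all nodes, there is no reflection before $T$, which is then the exit time from a cone. This case is the closest to ours. It was treated for Brownian motion by Ba\~nuelos and Smits \cite{BS}, Pucha{\l}a and Rolski \cite{PR}, and Garbit and Raschel \cite{GR1}, and for random walks by Denisov and Wachtel \cite{DW}, Garbit and Raschel \cite{GR2}, and Duraj \cite{Du}. In particular, \cite{GR2} identifies the exponential rate by minimizing over the dual cone. For lattice walks, \cite{Du} obtains the exponent $p+d/2$ and a Yaglom limit when an exponential tilt removes the entire drift. These results do not cover the busy period of one node in a network, during which the other nodes keep being reflected.

\vb

We solve the problem for any number of nodes, any routing and any $A$, under three conditions on the input: a Cram\'er condition [A1], a spread-out condition [A2], and positive dependence [A3]. The last one is not needed for a fixed initial state. With $\psi(\vt):=\log\EE e^{\vt\cdot X(1)}$, the decay rate is
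\begin{equation}\label{prog}
\gamma=-\min_{\vt\in\sC}\psi(\vt),\qquad
\sC:=\Big\{\vt\ge0:\ \vt_j\le\sum_kp_{jk}\vt_k\ \text{ for all }j\notin A\Big\}.
\end{equation}
The minimizer divides the nodes into three groups. Given $T>t$, the \emph{stable} nodes keep losing service capacity at a positive rate, the \emph{filling} nodes accumulate work linearly, and the \emph{critical} nodes do neither. Theorems \ref{t.fixed} and \ref{t.stat} show that
\[\PP_\pi(T>t)\sim c\,t^{-\kappa}e^{-\gamma t},\qquad \mu=\mu_L^{\rm QS}\otimes\mu_R^{\rm QS},\]
and determine which coordinates of $\mu_R^{\rm QS}$ are finite. The exponent $\kappa$ is that of a driftless Brownian network on the critical nodes. The theorems include the parameter values at which a node changes group, where $\kappa$ is characterized by two principal eigenvalues. For almost all service rates it equals $p+k/2$, with $k$ the number of critical nodes and $p$ the degree of the positive harmonic function of a $k$-dimensional cone (Proposition \ref{p.exp}). The constant $c$ and the two marginals are obtained as limits, not in closed form.

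Thus the most likely way for one node to stay busy may be that several others become critical as well. For $d$ nodes in series with independent inputs, $\kappa$ generically takes one of the values $3/2,3,\dots,3d/2$. For two nodes with correlated inputs it can be irrational.

The proof compares the tilted network with the Brownian one on each dyadic time scale, once starting from time $0$ and once starting from time $t$. The comparison by strong approximation is in the spirit of \cite{DW}, and the iteration over scales resembles the renormalization method of \cite{BKL}. Time reversal, which \cite{DW,Du} use at the terminal time, is not tractable for a network. We replace it by a pathwise comparison (Lemma \ref{l.push}), which gives the survival probability enough regularity to iterate (Lemma \ref{l.smooth}).

\vb

Section \ref{prel} collects facts on the reflection map and analyzes the Brownian network. Section \ref{mf} classifies the nodes and derives the basic change of measure. The main theorems are stated and proved in Section \ref{qsd}, and Section \ref{ex} contains examples.

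\section{Preliminaries}\label{prel}

Inequalities between vectors are coordinatewise, $|\cdot|$ is the maximum norm, and $\one$ is a vector of ones. Sets of nodes used as subscripts denote subvectors and submatrices. The constants $C$ and $c$ in estimates are positive and may change from line to line. A quantity is \emph{negligible} as $s\to\infty$ if it is $O(s^{-n})$ for every $n$.

\subsection{The reflection map}

Problem (\ref{sk}) has a unique solution for every c\`adl\`ag input. Let $(Q,L)$ and $(Q',L')$ correspond to $x+X$ and $x'+X'$. We use the following facts; see \cite{HR} and \cite[Section 14.2]{Wh} for the first two and \cite{KW} for the third.
\begin{itemize}
\item[(R1)] $|Q(t)-Q'(t)|+|L(t)-L'(t)|\le C\sup_{u\le t}|x+X(u)-x'-X'(u)|$.
\item[(R2)] If $\hat L$ is nonnegative and nondecreasing, and $x+X+R\hat L\ge0$, then $L\le\hat L$.
\item[(R3)] If $x\le x'$ and $X'-X$ is nondecreasing, then $Q\le Q'$ and $L-L'$ is nondecreasing.
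\end{itemize}
Note that $R^{-1}\ge I$ entrywise, and likewise for principal submatrices. We allow $x_j=\infty$, and then call node $j$ \emph{saturated}: $Q_j\equiv\infty$ and $L_j\equiv0$. On a bounded time interval the other nodes then behave as they do for a large finite $x_j$. In estimates, norms refer to the finite coordinates, and $0\cdot\infty=0$. The next bound is of a type used in \cite{KW}.

\begin{lemma}\label{l.stable}
Suppose that $X(t)=M(t)-R\ell t$, where $\ell>0$ and $M$ is a centred L\'evy process with $\EE e^{c|M(1)|}<\infty$. Then $|Q(t)|\le C(|Q(0)|+|V(t)|)$ for a process $V$ that satisfies
\[\PP(|V(t)|>z)\le Ce^{-cz},\qquad \PP\Big(\sup_{u\le t}|V(u)|>z\Big)\le C(1+t)e^{-cz}.\]
\end{lemma}

\begin{proof}
Take $\eps>0$ with $\eps R^{-1}\one\le\ell$, and let $V(t)=M(t)-\eps t\one+L^\circ(t)$ be obtained by reflecting each coordinate separately. The tail bounds are the usual ones for a single light-tailed queue. By (R2) with $\hat L(t)=R^{-1}L^\circ(t)+(\ell-\eps R^{-1}\one)t$, we have $Q\le R^{-1}Q\le R^{-1}(Q(0)+V)$.
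\end{proof}

\subsection{Driftless Brownian networks}\label{s.bm}

Let $N$ be a finite set, $\bar R$ a matrix on $N$ of the same type as $R$, and $B$ a centred Brownian motion in $\RR^N$ with nonsingular covariance matrix $\Sigma$. Let $Z=y+B+\bar R\bar L$ be the reflected process. Fix $D\subset N$ and put
\[\tau:=\inf\{t:\ Z_j(t)=0\text{ for some }j\in D\},\qquad \sP_tg(y):=\EE_y[g(Z(t));\tau>t].\]
We also fix a nonzero vector $\bar\theta\ge0$ such that $(\bar R^\top\bar\theta)_j=0$ for $j\notin D$, and define the weights
\[v_s(y):=e^{|y|/\sqrt s},\qquad w_s(y):=e^{-\bar\theta\cdot y/\sqrt s},\qquad v:=v_1,\quad w:=w_1 .\]
Let $N_+:=\{j:\bar\theta_j>0\}$ and $N_0:=N\setminus N_+$, and write $y_+$ for $y_{N_+}$. Let $Z^+$, $\tau^+$ and $\sP^+$ refer to the network on $N_+$ obtained by saturating $N_0$. If $j\in N_0\setminus D$, then $(\bar R^\top\bar\theta)_j=0$ forces $\bar R_{kj}=0$ for all $k\in N_+$. Hence
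\begin{equation}\label{plus}
Z_{N_+}=Z^+\ \text{ on }[0,\tau),\qquad\text{and}\qquad\tau\le\tau^+ .
\end{equation}

\begin{lemma}\label{l.bm}
{\rm(i)} $\PP_y(Z_j(1)\le\eps)\le C\eps$ for all $y$, $j$ and $\eps>0$.

{\rm(ii)} Let $\log\omega$ be Lipschitz and $|g|\le\omega$. If $y\ge\rho\one$ and $|y-y'|\le\rho\le1$, then
\[|\sP_1g(y)-\sP_1g(y')|\le C(|y-y'|/\rho)^{1/2}\,\omega(y).\]
\end{lemma}

\begin{proof}
By (R1), $|Z(1)-y|+|\bar L(1)|\le C\sup_{u\le1}|B(u)|$.

(i) By (R3) and scaling, the probability is at most $\int_0^1\PP_0(Z_j(u)\le\eps)\,\dd u$. By Tanaka's formula the expected local time of $Z_j$ up to time $1$ is bounded uniformly in the level. The occupation formula gives the claim.

(ii) We may assume that $|y-y'|/\rho$ is small. Under the mirror coupling, the two Brownian motions meet before time $1$, and before either has moved by $\rho/2$, except with probability $C|y-y'|/\rho$. On the exceptional event use Cauchy--Schwarz and $\EE_y\omega(Z(1))^2\le C\omega(y)^2$.
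\end{proof}

Let $\sB_\omega$ be the space of Borel functions with finite norm $\sup|g|/\omega$. For $\lambda\ge1$ define
\[\sS_\lambda g(y):=\sP_{\lambda-1}[g(\cdot/\sqrt\lambda)](y),\qquad
\sT_\lambda g(y):=\sP^+_{\lambda-1}g(\sqrt\lambda\,y).\]
The first operator acts on $\sB_v$ over $\RR_+^N$, the second on $\sB_w$ over $\RR_+^{N_+}$. By scaling, $\sS_\lambda\sS_{\lambda'}=\sS_{\lambda\lambda'}$ and $\sT_\lambda\sT_{\lambda'}=\sT_{\lambda\lambda'}$.

\begin{proposition}\label{p.pf}
There are $a,b\ge0$, nonnegative functions $\chi\in\sB_v$ and $\varphi\in\sB_w$, and measures $\sigma$ and $\nu$ with $\sigma(\chi)=\nu(\varphi)=1$, such that, in operator norm,
\[\lambda^a\sS_\lambda\to\chi\otimes\sigma,\qquad\lambda^b\sT_\lambda\to\varphi\otimes\nu\qquad(\lambda\to\infty).\]
The functions are continuous and positive in the open orthant, and the measures do not charge its boundary. In particular, for $t\ge s>0$,
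\begin{equation}\label{bmbound}
\sP_{t-s}v_t\le C(s/t)^av_s,\qquad \sP_{t-s}w_s\le C(s/t)^bw_t .
\end{equation}
\end{proposition}

\begin{proof}
Let $(\sU,\omega)$ be $(\sS,v)$ or $(\sT,w)$. By (R1), $\sS_2v\le Cv^{1/\sqrt2}$ and $\sT_2w\le Cw^{\sqrt2}$, so $\sU_2\omega/\omega\to0$ at infinity. By Lemma \ref{l.bm}(i) and Cauchy--Schwarz, $\sU_2(\omega1_{\{\min_jy_j<\eps\}})\le C\sqrt\eps\,\omega$. Hence $\sU_4$ is the norm limit of $\sU_21_\Gamma\sU_2$ as compact sets $\Gamma$ exhaust the open orthant. By Lemma \ref{l.bm}(ii) and Arzel\`a--Ascoli, $1_\Gamma\sU_2$ is compact. So $\sU_4$ is compact.

The kernel of $\sU_4$ does not charge the boundary. In the open orthant it dominates a positive continuous density, namely that of Brownian motion killed at the whole boundary. Thus $\sU_41_\Gamma\ge c1_\Gamma$ for a closed ball $\Gamma$ in the open orthant, and the spectral radius $\rho$ is positive. By the Krein--Rutman theorem, a compact positive operator with spectral radius $\rho>0$ has a nonnegative eigenvector $e$ and a nonnegative eigenfunctional $e^*$ for the eigenvalue $\rho$. If $g_n\downarrow0$ pointwise, then $\sU_4g_n\to0$ in norm by compactness. So $e^*$ is a measure, and it does not charge the boundary. Any eigenfunction with nonzero eigenvalue is continuous in the open orthant and determined by its values there. In particular $e>0$ there, and $e^*(e)>0$.

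Let $\sU_4g=zg$ with $|z|=\rho$ and $g\neq0$. Integrating $\rho|g|\le\sU_4|g|$ against $e^*$ shows that equality holds at some interior point. Hence $g$ has constant argument, so $z=\rho$ and $e^*(g)\ne0$. The last fact shows that the eigenspace is one-dimensional. There is no Jordan block, since $(\sU_4-\rho)g=e$ would give $e^*(e)=0$. Therefore $\rho^{-n}\sU_4^n\to e\otimes e^*/e^*(e)$ in norm.

Each $\sU_\lambda$ commutes with $\sU_4$, so it multiplies $e$ by a positive number. This number is multiplicative and locally bounded in $\lambda$, hence a power of $\lambda$. Since $\|\sU_\lambda\|$ is bounded on $[1,4]$, the convergence follows. We have $a,b\ge0$ because the kernels have mass at most one. Finally, (\ref{bmbound}) follows by scaling and (\ref{plus}).
\end{proof}

We need the second limit for the full network as well. When $N_0$ is empty, the next statement holds with $\bar\varphi=\varphi$.

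\begin{proposition}\label{p.full}
There is a function $\bar\varphi$ on $(0,\infty)^N$, with $0\le\bar\varphi\le Cw$ and not almost everywhere zero, with the following property. Suppose that $|g|\le Cw$, and that $(g(y)-g^\infty(y_+))/w(y)\to0$ uniformly as $\min_{j\in N_0}y_j\to\infty$. Then
\[\lambda^b\,\sP_{\lambda-1}g(\sqrt\lambda\,y)\to\nu(g^\infty)\,\bar\varphi(y),\qquad y>0 .\]
\end{proposition}

\begin{proof}
Fix $y>0$, put $Y_u:=Z^+(1-u)/\sqrt u$, and let $(\sF_t)$ be the filtration of $B$. Since $\sT_\lambda\varphi=\lambda^{-b}\varphi$, there is a law $\PP^\dagger$ for $(B(t))_{t<1}$ whose density on $\sF_{1-u}$ is $u^{-b}\varphi(Y_u)1_{\{\tau^+>1-u\}}/\varphi(y_+)$. By Proposition \ref{p.pf} and the Markov property, for $g_0\in\sB_w$ and $E\in\sF_{1-u}$,
\begin{equation}\label{mix}
\EE^\dagger[(g_0/\varphi)(Y_\eps);E]\to\nu(g_0)\,\PP^\dagger(E)\qquad(\eps\downarrow0).
\end{equation}
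Taking $g_0=w1_{\{w>n\varphi\}}$ shows that $(w/\varphi)(Y_\eps)$ is uniformly integrable as $\eps\downarrow0$. So (\ref{mix}) extends to all events $E$.

Let $O_u$ be the oscillation of $B_{N_+}$ on $[1-u,1-u/2]$. By $\varphi\le Cw$, (R1) and (\ref{bmbound}) for $\sP^+$,
\[\EE^\dagger O_u\le C\sqrt u\;u^{-b}\,\sP^+_{1-u}w_u(y_+)\le C\sqrt u,\]
with $C$ depending on $y$. Summing over dyadic intervals, the oscillation $\Omega_u$ on $[1-u,1)$ satisfies $\EE^\dagger\Omega_u\le C\sqrt u$. Write $B_{N_0}$ as a linear function of $B_{N_+}$ plus an independent nondegenerate Brownian motion $W$. The change of measure affects neither the law of $W$ nor its independence. Hence $B$ and $Z$ extend continuously to time $1$, $\PP^\dagger$-almost surely.

We claim that $E_0:=\{Z_{N_0}(1)>0\}$ has $\PP^\dagger$-probability one. Suppose that $\Omega_u\le n\sqrt u$, and that on $[1-u,1]$ the increments of $W$ stay within $\sqrt u$ of the line with slope $n'\one/\sqrt u$. Then (R1) gives $Z_j(1)\ge(n'-C(n+1))\sqrt u$ for $j\in N_0$, which is positive for a suitable $n'=n'(n)$. Therefore
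\[\PP^\dagger(E_0\mid\sF_{1-u})\ge c_n\,\PP^\dagger(\Omega_u\le n\sqrt u\mid\sF_{1-u}),\]
where $c_n>0$ does not depend on $u$. On $E_0^c$ the left side tends to $0$ as $u\downarrow0$, by martingale convergence. Fatou's lemma gives $\PP^\dagger(E_0^c)\le\sup_u\PP^\dagger(\Omega_u>n\sqrt u)\le C/n$, and the claim follows.

With $\eps=1/\lambda$, scaling and (\ref{plus}) give
\[\lambda^b\sP_{\lambda-1}g(\sqrt\lambda y)=\varphi(y_+)\,\EE^\dagger\big[g(Z(1-\eps)/\sqrt\eps)/\varphi(Y_\eps);\ \tau>1-\eps\big].\]
By the claim and uniform integrability, we may replace the numerator by $g^\infty(Y_\eps)$ and the event by $\{\tau\ge1\}$. Now (\ref{mix}) gives the limit, with $\bar\varphi(y):=\varphi(y_+)\PP^\dagger(\tau\ge1)$. The law $\PP^\dagger$ depends only on $y_+$, and under it $B$ is bounded and $\tau^+\ge1$. So (R1) shows that $\bar\varphi(y)>0$ once the coordinates of $y_{N_0}$ are large enough.
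\end{proof}

\section{Master formula}\label{mf}

In this section we express the survival probability through a tilted network with killing. We assume from now on:

\vb
\noindent{\bf[A1]}\quad $\psi$ is finite near $0$, $R^{-1}\EE X(1)<0$, and the minimum in (\ref{prog}) is attained at a point $\theta$ in the interior of $\{\psi<\infty\}$.
\vb

For $i\in A$, the $i$th row of $R^{-1}$ belongs to $\sC$, and $\psi$ decreases from $0$ in that direction. So $\gamma=-\psi(\theta)>0$. Put
\[\eta:=R^\top\theta,\qquad m:=\nabla\psi(\theta),\qquad M(t):=X(t)-mt,\qquad M^*(t):=\sup_{u\le t}|M(u)|.\]
Then $\eta_j\le0$ for $j\notin A$. Let $\tP$ have density $e^{\theta\cdot X(t)+\gamma t}$ with respect to $\PP$ up to time $t$. Under $\tP$, $M$ is a centred L\'evy process with exponential moments near the origin.

By uniqueness and scaling, the solution of (\ref{sk}) for the input $mt$, started at $0$, is linear: $Q(t)=qt$ and $L(t)=\ell t$. Thus $q=m+R\ell$, with $q,\ell\ge0$ and $q_j\ell_j=0$. The stable, filling and critical nodes are, respectively,
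\[S:=\{j:\ell_j>0\},\qquad F:=\{j:q_j>0\},\qquad N:=\{j:\ell_j=q_j=0\}.\]

\begin{lemma}\label{l.kkt}
We have $\theta\cdot m=0$, $A\cap S=\emptyset$, $\theta_F=0$, $\eta_S=0$, and $\theta_i>0$ for some $i\in A\cap N$.
\end{lemma}

\begin{proof}
Since $\theta$ minimizes over a convex cone, $\theta\cdot m=0$ and $\vt\cdot m\ge0$ for $\vt\in\sC$. By Farkas' lemma, $m+R\ell'\ge0$ for some $\ell'\ge0$ with $\ell'_A=0$. By (R2), $\ell\le\ell'$, so $\ell_A=0$. Now $0=\theta\cdot m=\theta\cdot q-\eta\cdot\ell$ is a sum of nonnegative terms, which gives $\theta_F=0$ and $\eta_S=0$. Finally $\theta=(R^{-1})^\top\eta$ is nonzero and nonnegative, so $\eta_i>0$ for some $i$. This node is in $A$ and has $\theta_i\ge\eta_i>0$, so it is in $N$.
\end{proof}

We eliminate the stable nodes as in the bottleneck analysis of Chen and Mandelbaum \cite{CM}; for a related use of tilting in networks see McDonald \cite{Mc}. Define
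\[\Pi x:=x_N-R_{NS}R_{SS}^{-1}x_S,\qquad \bar R:=R_{NN}-R_{NS}R_{SS}^{-1}R_{SN}.\]
So $(\Pi x)_j$ is the work at node $j$, or on its way there through stable nodes. The matrix $\bar R$ is of the same type as $R$, with routing matrix $P_{NN}+P_{NS}(I-P_{SS})^{-1}P_{SN}$. Since $\Pi$ annihilates the columns of $R$ indexed by $S$, we have $\Pi m=0$, and
\begin{equation}\label{proj}
\Pi Q(t)=\Pi x+\Pi M(t)+\bar RL_N(t)\qquad\text{as long as }L_F(t)=0 .
\end{equation}
Comparing, by (R1), with the input $mt$ started from $(x_N,x_S,x_F)=(x_N,0,x_F)$ gives
\begin{equation}\label{disp}
|Q(t)-x-qt|+|L(t)-\ell t|\le C(|x_S|+M^*(t)).
\end{equation}
Lemma \ref{l.kkt} yields $\theta=\Pi^\top\theta_N$ and $\bar R^\top\theta_N=\eta_N$. We may therefore use the notation of Section \ref{s.bm} with
\begin{equation}\label{data}
\bar\theta:=\theta_N,\qquad D:=\{j\in N:\ j\in A\text{ or }\eta_j<0\},\qquad\Sigma:=\Pi\,\nabla^2\psi(\theta)\,\Pi^\top .
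\end{equation}
We also write $w_s(x):=w_s(\Pi x)=e^{-\theta\cdot x/\sqrt s}$.

Define the semigroup
\[K_t\phi(x):=\tE_x[\phi(Q(t))\,e^{\eta\cdot L(t)};T>t]=\tE_x[\phi(Q(t));\zeta>t].\]
Here $\zeta$ is the minimum of $T$ and the time at which $-\sum_{j\notin A}\eta_jL_j$ reaches an independent standard exponential variable. The two expressions agree because $L_A(t)=0$ on $\{T>t\}$.

\begin{theorem}\label{t.master}
For bounded measurable $f$ and $r\ge1$,
\begin{align}
\EE_x[f(Q(t));T>t]&=e^{-\gamma t+\theta\cdot x}\,K_t(fw_1)(x),\label{master}\\
K_t(fw_r)(x)&=w_r(x)\,\tE_x\big[f(Q(t))\,e^{-\theta\cdot X(t)/\sqrt r+(1-1/\sqrt r)\,\eta\cdot L(t)};T>t\big].\label{master2}
\end{align}
In particular,
\begin{equation}\label{Kw}
K_tw_r\le e^{Ct/r}\,w_r .
\end{equation}
\end{theorem}

\begin{proof}
Both identities follow from $\theta\cdot Q(t)=\theta\cdot x+\theta\cdot X(t)+\eta\cdot L(t)$. For (\ref{Kw}), note that $\eta\cdot L(t)\le0$ on $\{T>t\}$, and that $\psi(\theta-\theta/\sqrt r)-\psi(\theta)\le C/r$ because $\theta\cdot m=0$.
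\end{proof}

Let $\sL$ be the class of continuous functions $f:[0,\infty]^d\to[1,2]$ that do not depend on the coordinates in $F$ and are $1$-Lipschitz on $\RR_+^d$. The next lemma says that moving work downstream, out of the stable nodes, can only help survival.

\begin{lemma}\label{l.push}
Let $f\in\sL$ and $r\ge1$. Let $x,x'$ be finite outside $F$, with $x'\ge x-R\beta$ for some $\beta\ge0$ supported on $S$. Then
\[K_t(fw_r)(x)\le2\,e^{\theta\cdot(x'-x)/\sqrt r}\,K_t(fw_r)(x').\]
If $F$ is saturated in both states, the factor $2$ can be replaced by $1+C|x-x'|$.
\end{lemma}

\begin{proof}
Use the same input for both networks. Since $x'+X+R(L+\beta)\ge Q\ge0$, (R2) gives $L'\le L+\beta$. Before time $T$ we thus have $L'_A=L_A=0$, and for $i\in A$,
\[Q'_i\ge x_i+\sum_jp_{ji}\beta_j+X_i-\sum_jp_{ji}(L_j+\beta_j)=Q_i .\]
So $T'\ge T$. Since $\eta_S=0$, also $\eta\cdot L'\ge\eta\cdot L$ before time $T$. Now apply (\ref{master2}). The ratio $f(Q(t))/f(Q'(t))$ is at most $2$, and in the saturated case at most $1+C|x-x'|$ by (R1).
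\end{proof}

\section{Quasi-stationary distribution}\label{qsd}

\subsection{Fixed initial workload}

Our second assumption is:

\vb
\noindent{\bf[A2]}\quad For some $t>0$, the law of $\Pi X(t)$ is not singular with respect to Lebesgue measure on $\RR^N$.
\vb

This holds whenever the law of $X(t)$ is not singular on $\RR^d$, but it also allows nodes without external input. It implies that $\Sigma$ is nonsingular. Let $a$ and $b$ be the exponents of Proposition \ref{p.pf} for the data (\ref{data}), and put $\kappa:=a+b$. Recall that $N_0=\{j\in N:\theta_j=0\}$.

\begin{theorem}\label{t.fixed}
Assume {\rm[A1--A2]}. There are a nondecreasing function $H:\RR_+^d\to[0,\infty)$ and a probability measure $\mu^{\rm QS}_R$ on $[0,\infty]^d$ such that
\begin{equation}\label{main}
\lim_{t\to\infty}t^\kappa e^{\gamma t}\,\EE_x[f(Q(t));T>t]=H(x)\,\mu_R^{\rm QS}(f)
\end{equation}
for all $x\in\RR_+^d$ and all continuous $f$ on $[0,\infty]^d$. Moreover:
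\begin{itemize}
\item[(i)] $H(x)>0$ if $\min_{j\notin S}x_j$ is large enough;
\item[(ii)] under $\mu_R^{\rm QS}$, the coordinates in $F\cup N_0$ are infinite and all others are finite, almost surely;
\item[(iii)] for each $\eps>0$, $\PP_x(T>t)\le C_\eps\,t^{-\kappa}e^{-\gamma t}e^{\theta\cdot x+\eps|x|}$ for all $x$ and all $t\ge1$.
\end{itemize}
\end{theorem}

The proof needs two lemmas and two propositions. In them $\delta:=1/32$, and $s\ge s_*$ for a sufficiently large constant $s_*$. For $y\in\RR_+^N$, let $\iota y$ be the state with $x_N=y$, $x_S=0$ and $x_F=\infty$. We say that
\begin{itemize}
\item $x$ is \emph{$s$-regular} if $|x_S|\le s^{1/8}$ and $x_F\ge s^{3/4}\one$;
\item $x$ is \emph{$s$-close} to $y$ if $|x_S|\le s^{1/4}$, $|\Pi x-y|\le s^{1/4}$ and $y\ge2s^{7/16}\one$.
\end{itemize}
By (\ref{disp}) and Doob's inequality, if $\omega$ is $v_s$ or $w_{s/2}$, then
\begin{equation}\label{L2}
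\tE_x\,\omega(\Pi Q(u))^2\le C\omega(\Pi x)^2\qquad\text{for }u\le4s,\ |x_S|\le\sqrt s .
\end{equation}
The same bound holds for $Z$.

\begin{lemma}\label{l.step}
Let $x$ be $s$-regular and $s\le u\le3s$.

{\rm(i)} One can couple $(Q,\zeta)$ under $\tP_x$ with $Z$ started at $\Pi x$ so that, except with probability $Cs^{-2\delta}$, $Q(u)$ is $s$-close to $Z(u)$ and $1_{\{\zeta>u\}}=1_{\{\tau>u\}}$.

{\rm(ii)} Let $\omega$ be $v_s$ or $w_{s/2}$. Suppose that $0\le G(z)\le\omega(\Pi z)$ for all states $z$, and that $|G(z)-G(\iota y)|\le s^{-2\delta}\omega(y)$ whenever $z$ is $s$-close to $y$. Then
\[|K_uG(x)-\sP_u(G\circ\iota)(\Pi x)|\le Cs^{-\delta}\omega(\Pi x).\]
\end{lemma}

\begin{proof}
By the multidimensional Koml\'os--Major--Tusn\'ady theorem \cite{Za}, a centred random walk with an exponential moment can be coupled with a Gaussian one so that their maximal distance over $n$ steps exceeds $C\log n+z$ with probability at most $Ce^{-cz}$. Oscillations over unit intervals have exponential tails. So we may assume that $|\Pi M-B|\le s^{1/8}$ on $[0,3s]$, outside an event of negligible probability.

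Outside a further such event, $Q_F>0$ on $[0,3s]$ by (\ref{disp}), and $|Q_S|\le Cs^{1/8}$ there. For the latter, saturate the nodes outside $S$, use (R3), and apply Lemma \ref{l.stable} with $m_S=-R_{SS}\ell_S$. By (\ref{proj}), $(Q_N,L_N)$ then solves the reflection problem with matrix $\bar R$ and input $\Pi x+\Pi M+R_{NS}R_{SS}^{-1}Q_S$. So (R1) gives
\begin{equation}\label{near}
|Q_N-Z|+|L_N-\bar L|\le Cs^{1/8}\quad\text{on }[0,3s].
\end{equation}
By Lemma \ref{l.bm}(i), $Z(u)\ge2s^{7/16}\one$ except with probability $Cs^{-1/16}$. This proves closeness.

Let $\tau'$ be the first time at which $Z_j\le s^{1/4}$ for some $j\in D$. If $\tau'>u$, then no node of $D\cup F$ empties by time $u$, and both processes survive. The oscillation of $Z$ on $[u-s^{3/4},u]$ exceeds $s^{7/16}$ with negligible probability, so we may discard the case $u-s^{3/4}<\tau'\le u$. Suppose finally that $\tau'\le u-s^{3/4}$, and let $j$ be the node concerned. Except with probability $Cs^{-1/8}$, $B_j$ falls by $2s^{1/4}$ during the next $s^{3/4}$ time units. Then $\bar L_j(u)\ge s^{1/4}$, so $\tau\le u$. By (\ref{near}), $L_j(u)\ge s^{1/4}/2$, so $\zeta\le u$ except with negligible probability. This proves (i).

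Part (ii) follows, using Cauchy--Schwarz and (\ref{L2}) on the exceptional event.
\end{proof}

We first study the end of the time interval. Fix $\phi=fw_r$ with $f\in\sL$ and $r\ge1$; the constants below do not depend on $f$ or $r$. Let $G_s(x)$ be the value of $K_s\phi$ at the state $x$ with $F$ saturated, and put
\[g_s:=G_s\circ\iota,\qquad\alpha(s):=\sup_y g_s(y)/w_s(y).\]
By (\ref{Kw}), $\alpha(s)\le2e^{Cs/r}$ for $s\ge r$. Lemma \ref{l.push}, with $\beta_S=R_{SS}^{-1}x_S$ and $x'=\iota\Pi x$, gives
\begin{equation}\label{flush}
K_s\phi(x)\le2g_s(\Pi x).
\end{equation}
Together with (\ref{Kw}), this yields
\begin{equation}\label{Gbound}
G_u\le C\alpha(s/2)\,w_{s/2}\qquad\text{for }s/2\le u\le s,\quad s\ge2r.
\end{equation}

\begin{lemma}\label{l.smooth}
If $s\ge2r$ and $z$ is $s$-close to $y$, then $|G_s(z)-g_s(y)|\le Cs^{-2\delta}\alpha(s/2)\,w_{s/2}(y)$.
\end{lemma}

\begin{proof}
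Saturate $F$, let $(x,x')$ be $(z,\iota y)$ in either order, and put $u:=s^{3/4}$. We couple the networks started from $x$ and $x'$, under $\tP$, in two stages of length $u$.

By [A2], for some $t_0$ the law of $\Pi M(t_0)$ dominates a multiple of the uniform law on a cube. So $\Pi M(u)$ contains a binomial number of independent uniform summands. A sum of $n$ such summands has independent coordinates with unimodal densities bounded by $C/\sqrt n$. Hence shifting $\Pi M(u)$ by a vector of size $Cs^{1/4}$ changes its law by at most $Cs^{1/4}/\sqrt u=Cs^{-1/8}$ in total variation; compare \cite{SW}. We can thus couple the inputs on $[0,u]$ so that, except with probability $Cs^{-1/8}$,
\[\Pi x'+\Pi M'(u)=\Pi x+\Pi M(u)+s^{-1}\one .\]
On $[u,2u]$ we use identical increments. Except with negligible probability, $|M|$ and $|M'|$ stay below $s^{2/5}$ on $[0,2u]$. Call the intersection of these two events good. On it, (\ref{disp}) shows that no critical node empties before time $2u$. So neither network is killed, and by (\ref{proj}),
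\begin{equation}\label{gap}
\Pi Q'(2u)-\Pi Q(2u)=s^{-1}\one .
\end{equation}

Next we show that the stable nodes forget their initial state, by an argument like those in \cite{KR,BC}. On the good event, during $[u,2u]$, both $Q_S$ and $Q'_S$ solve the reflection problem on $S$ with the same increments. By (R3) and (\ref{disp}) they lie between the solutions $Q^0$ and $Q^1$ that start at time $u$ from $0$ and from $Cs^{2/5}\one$. By (R3), $\Delta:=R_{SS}^{-1}(Q^1-Q^0)$ is nonnegative and nonincreasing. Whenever $Q^1_j=0$, also $Q_j^0=0$, so that $\Delta_j=(P_{SS}^\top\Delta)_j$. Hence $\Delta(t_2)\le P_{SS}^\top\Delta(t_1)$ if every coordinate of $Q^1$ visits $0$ in $[t_1,t_2]$. By (R1), the regulator of $Q^1$ stays within $Cs^{2/5}$ of a line with slope $\ell_S>0$, so this happens in every interval of length $\sqrt s$. There are $\lfloor s^{1/4}\rfloor$ such intervals in a row, and therefore
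\[|Q_S(2u)-Q_S'(2u)|\le|\Delta(2u)|\le s^{-2}.\]

Together with (\ref{gap}), this gives $|Q'(2u)-Q(2u)|\le C/s$ and $Q'(2u)\ge Q(2u)-R\beta$ for $\beta_S=s^{-2}R_{SS}^{-1}\one$. By Lemma \ref{l.push}, on the good event,
\[G_{s-2u}(Q(2u))\le(1+C/s)\,G_{s-2u}(Q'(2u)).\]
Take expectations, using (\ref{Gbound}), (\ref{L2}) and Cauchy--Schwarz off the good event. This gives $G_s(x)\le G_s(x')+Cs^{-1/16}\alpha(s/2)w_{s/2}(y)$.
\end{proof}

Let $g_s^\infty(y_+)$ be defined as $g_s(y)$, but with $N_0$ saturated too, and put
\[\Lambda_s(\phi):=s^b\int g_s^\infty(\sqrt s\,y_+)\,\nu(\dd y_+).\]
For $t\ge2s$, the \emph{chain} from $s$ to $t$ consists of $s_k:=2^ks$ for $k<n$ and $s_n:=t$, where $n$ is such that $2\le t/s_{n-1}<4$.

\begin{proposition}\label{p.end}
We have $\alpha(t)\le C(r/t)^b$ for $t\ge r$. There is a number $\Lambda(\phi)$ such that
\begin{equation}\label{Lam}
|\Lambda_s(\phi)-\Lambda(\phi)|\le Cr^bs^{-\delta}\qquad\text{for }s\ge\max(2r,s_*),
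\end{equation}
and $t^bg_t(\sqrt t\,y)\to\Lambda(\phi)\bar\varphi(y)$ for all $y>0$. Moreover, $\Lambda(w_1)>0$.
\end{proposition}

\begin{proof}
Let $s\ge\max(2r,s_*)$. By (\ref{Gbound}) and Lemmas \ref{l.step}(ii) and \ref{l.smooth}, along the chain from $s$ to $t$,
\[|g_{s_{k+1}}-\sP_{s_{k+1}-s_k}g_{s_k}|\le Cs_k^{-\delta}\alpha(s_k/2)\,w_{s_{k+1}} .\]
Apply $\sP_{t-s_{k+1}}$, use (\ref{bmbound}), and sum over $k$:
\begin{equation}\label{tel}
t^b|g_t-\sP_{t-s}g_s|\le Cw_t\sum_{k<n}s_k^{b-\delta}\alpha(s_k/2).
\end{equation}
In particular $t^b\alpha(t)\le Cs^b\alpha(s)+C\sum_{k<n}s_k^{-\delta}(s_k/2)^b\alpha(s_k/2)$. For $s=\max(2r,s_*)$, the function $\alpha$ is bounded by a constant on $[r,2s]$. Since $\sum_k2^{-k\delta}<\infty$, the discrete Gronwall inequality gives $t^b\alpha(t)\le Cr^b$ for all $t\ge r$.

Hence, for any admissible $s$, the right side of (\ref{tel}) is at most $Cr^bs^{-\delta}w_t$. For fixed $s$, we have $(g_s-g_s^\infty)/w_s\to0$ uniformly as $\min_{j\in N_0}y_j\to\infty$. Indeed, by (\ref{disp}) the workloads in $N_0$ stay above half of this minimum unless $M^*(s)$ is large, and we can use (\ref{master2}) and the uniform continuity of $f$. Proposition \ref{p.full} now gives
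\[t^b\,\sP_{t-s}g_s(\sqrt t\,y)\to\Lambda_s(\phi)\bar\varphi(y)\qquad(t\to\infty).\]
So all limit points of $t^bg_t(\sqrt ty)$ are within $Cr^bs^{-\delta}$ of $\Lambda_s(\phi)\bar\varphi(y)$. Using one fixed $y$ with $\bar\varphi(y)>0$, we obtain (\ref{Lam}). The convergence for every $y>0$ follows.

To prove positivity, take $\phi=w_r$ and $s=2r$ with $r$ large. By (\ref{disp}) and the functional central limit theorem, $g_s^\infty(\sqrt sy_+)\ge c$ for $y_+\in[1,2]^{N_+}$. The measure $\nu$ charges this cube, since it is an eigenmeasure of $\sT_4$. So (\ref{Lam}) gives $\Lambda(w_r)\ge r^b(c-Cr^{-\delta})>0$. Finally, $w_r=w_1^\eps w_{4r}^{1-\eps}$ for some $\eps\in(0,1)$, and H\"older's inequality gives $\Lambda(w_r)\le\Lambda(w_1)^\eps\Lambda(w_{4r})^{1-\eps}$. Hence $\Lambda(w_1)>0$.
\end{proof}

We turn to the beginning of the time interval. Let $\xi_t(\dd y):=\tP_x(\Pi Q(t)\in\dd y,\ \zeta>t)$.

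\begin{proposition}\label{p.start}
If $|x_S|\le s^{1/10}$ and $t\ge2s$, then $t^a\xi_t(v_t)\le Cs^av_s(\Pi x)$. For every $x$, the limit
\[h(x):=\lim_{s\to\infty}s^a\,\xi_s(\chi(\cdot/\sqrt s))\]
exists and is finite, and the image of $t^a\xi_t$ under $y\mapsto y/\sqrt t$ converges weakly to $h(x)\sigma$. There is an $x\in\RR_+^d$ with $x_S=0$ and $h(x)>0$.
\end{proposition}

\begin{proof}
Let $0<g\le Cv$ with $\log g$ Lipschitz, and put $\Psi_u:=\sP_{t-u}[g(\cdot/\sqrt t)]$ for $u<t$ and $\Psi_t:=g(\cdot/\sqrt t)$. By (\ref{bmbound}), $\Psi_u\le C(u/t)^av_u$. Along the chain from $s$ to $t$, the function $c\,(t/s_k)^a\,\Psi_{s_{k+1}}\circ\Pi$ satisfies the hypotheses of Lemma \ref{l.step}(ii) at scale $s_k$, with $\omega=v_{s_k}$. For $k+1=n$ this follows from the Lipschitz property. For $k+1<n$, write $\Psi_{s_{k+1}}=\sP_{s_k}\Psi_{3s_k}$ and use Lemma \ref{l.bm}(ii), which gives the modulus $(s_k^{1/4}/s_k^{7/16})^{1/2}\le s_k^{-2\delta}$.

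By Lemma \ref{l.stable} and (\ref{disp}), the probability that $Q(s_k)$ is not $s_k$-regular is negligible in $s_k$, uniformly over $|x_S|\le s^{1/10}$. On this event we use (\ref{L2}) and Cauchy--Schwarz. Otherwise we use the Markov property at $s_k$ and Lemma \ref{l.step}(ii). Summing the differences $\xi_{s_{k+1}}(\Psi_{s_{k+1}})-\xi_{s_k}(\Psi_{s_k})$, we obtain
\begin{equation}\label{tel2}
t^a|\xi_t(\Psi_t)-\xi_s(\Psi_s)|\le C\sum_{k<n}s_k^{-\delta}\big(s_k^a\,\xi_{s_k}(v_{s_k})+s^av_s(\Pi x)\big).
\end{equation}
By (\ref{L2}), $t^a\xi_s(\Psi_s)\le Cs^av_s(\Pi x)$. Taking $g=v$ and applying Gronwall's inequality proves the first claim. The right side of (\ref{tel2}) is then at most $Cs^{a-\delta}v_s(\Pi x)$. For fixed $x$ it is also at most $C_xs^{-\delta}$: now $u^a\xi_u(v_u)$ is known to be bounded for large $u$, and the second term in (\ref{tel2}) only stands for contributions that are negligible in $s_k$.

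By Proposition \ref{p.pf}, $t^a\xi_s(\Psi_s)\to\sigma(g)\,s^a\xi_s(\chi(\cdot/\sqrt s))$ as $t\to\infty$. Letting $s\to\infty$ afterwards shows that $h(x)$ exists and that $t^a\xi_t(\Psi_t)\to h(x)\sigma(g)$. This applies to all Lipschitz $g$ with values in $[1,2]$, which gives weak convergence.

Finally, take $x_S=0$ and $x_j=\sqrt s$ for $j\notin S$. By (\ref{disp}) and the functional central limit theorem, $\xi_s(\chi(\cdot/\sqrt s))\ge c$. So $h(x)\ge s^a(c-Cs^{-\delta})>0$ for large $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.fixed}]
Let $f\in\sL$ and $\phi=fw_1$, and fix $x$. Outside an event of negligible $\tP_x$-probability, $Q(t)$ is $t$-regular and no node of $F$ empties during $[2t,3t]$. So $K_{3t}\phi(x)-K_{2t}G_t(x)$ is negligible. By the Markov property at time $t$, Lemmas \ref{l.step}(ii) and \ref{l.smooth}, and the bounds in the last two propositions,
\[K_{3t}\phi(x)=\xi_t(\sP_tg_t)+O(t^{-\kappa-\delta}).\]
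The functions $y\mapsto t^b\sP_tg_t(\sqrt ty)=\sP_1[t^bg_t(\sqrt t\,\cdot)](y)$ are uniformly bounded. By Proposition \ref{p.end} they converge to $\Lambda(\phi)\sP_1\bar\varphi$, and by Lemma \ref{l.bm}(ii) they do so locally uniformly in the open orthant. Since $\sigma$ does not charge the boundary, Proposition \ref{p.start} gives
\[t^\kappa K_{3t}\phi(x)\to h(x)\,\Lambda(\phi)\,\sigma(\sP_1\bar\varphi),\]
where $\sigma(\sP_1\bar\varphi)>0$. Define
\[H(x):=3^\kappa\sigma(\sP_1\bar\varphi)\,\Lambda(w_1)\,e^{\theta\cdot x}h(x).\]

Each functional $f\mapsto\Lambda_s(fw_1)$ is given by a finite measure on $[0,\infty]^d$, under which exactly the coordinates in $F\cup N_0$ are infinite. The span of $\sL$ is dense among the continuous functions that do not depend on the coordinates in $F$. So these measures converge weakly, to a limit that we write as $\Lambda(w_1)\mu_R^{\rm QS}$. By (\ref{master}), this proves (\ref{main}) for continuous $f$ that do not depend on the coordinates in $F$. It extends to all continuous $f$, because $Q_F(t)\ge q_Ft/2$ except with negligible $\tP_x$-probability.

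By (R3), $\PP_x(T>t)$ is nondecreasing in $x$, and hence so is $H$. With Proposition \ref{p.start} this gives (i). For (ii), let $j\notin F\cup N_0$ and $f_n(z):=1+\min(1,(z_j-n)^+)$, so that $f_n\in\sL$. For fixed $s$, $\Lambda_s(f_nw_1)\to\Lambda_s(w_1)$ as $n\to\infty$. Since (\ref{Lam}) is uniform over $\sL$, also $\Lambda(f_nw_1)\to\Lambda(w_1)$, which means that $\mu_R^{\rm QS}(z_j=\infty)=0$. For (iii), (\ref{flush}) and the two propositions give, for $t\ge2s$,
\[K_{2t}w_1(x)\le2K_{2t}w_1(\iota\Pi x)\le Ct^{-b}K_t1(\iota\Pi x)\le Ct^{-\kappa}s^av_s(\Pi x).\]
Choose $s$ so large that $v_s(\Pi x)\le e^{\eps|x|}$ for all $x$. For bounded $t$, (iii) is trivial.
\end{proof}

\subsection{Stationary initial workload}

To integrate (\ref{main}) against $\pi$ we need an exponential moment of $\pi$ beyond $\theta$. Although $\pi$ is unknown, this moment is finite for positively dependent inputs:

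\vb
\noindent{\bf[A3]}\quad The covariance matrix of the Gaussian part of $X$ has nonnegative entries, and the L\'evy measure of $X$ is concentrated on $\RR_+^d\cup\RR_-^d$.
\vb

This holds for every network with subordinator input, and for every $X$ with independent coordinates.

\begin{theorem}\label{t.stat}
Assume {\rm[A1--A3]}. Then $0<\pi(H)<\infty$, and
\[\PP_\pi(T>t)\sim\pi(H)\,t^{-\kappa}e^{-\gamma t}.\]
The quasi-stationary distribution exists, and
\[\mu=\mu_L^{\rm QS}\otimes\mu_R^{\rm QS},\qquad\text{where}\quad\mu_L^{\rm QS}(\dd x):=H(x)\,\pi(\dd x)/\pi(H).\]
Furthermore, conditional on $T>t$, we have $Q(t)/t\to q$ and $L(t)/t\to\ell$ in probability.
\end{theorem}

\begin{lemma}\label{l.moment}
Under {\rm[A1]} and {\rm[A3]}, $\int e^{\theta\cdot x+\eps|x|}\,\pi(\dd x)<\infty$ for some $\eps>0$.
\end{lemma}

\begin{proof}
We work under $\PP_0$. By Lemma \ref{l.stable}, $\pi$ has some exponential moment. By H\"older's inequality and Fatou's lemma, it thus suffices to bound $\EE e^{(1+\eps)\theta\cdot Q(t)}$ uniformly in $t$, for some $\eps>0$.

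Let $V=M+L^\circ$ be obtained by reflecting each coordinate of $M$ separately. Let $(Q',L')$ solve (\ref{sk}) for the input $X(t)+L^\circ(t)=V(t)+qt-R\ell t$. By (R3), $Q\le Q'$. By (R2), $L'(t)\le\ell t$, so $L'$ is supported on $S$ and $\eta\cdot L'=0$. Since $\theta\cdot m=0$,
\[\theta\cdot Q(t)\le\theta\cdot Q'(t)=\theta\cdot V(t).\]
By time reversal, $V(t)$ has the law of $(\sup_{u\le t}M_j(u))_j$. Let $I$ be the set of nodes for which $\theta_j>0$ and $X_j$ is not deterministic; the other nodes do not contribute to $\theta\cdot V$. With $\vt:=(1+\eps)\theta$, we obtain
\begin{equation}\label{sum}
\EE e^{\vt\cdot Q(t)}\le\sum_{n\in\{0,1,\dots\}^I}\EE\exp\Big(\sum_{j\in I}\vt_j\sup_{n_j\le u\le n_j+1}M_j(u)\Big).
\end{equation}

For nonempty $I'\subset I$, let $\theta^{I'}$ agree with $\theta$ on $I'$ and vanish elsewhere. By [A3], $\psi$ is finite near the box $[0,\theta]$, and its Hessian has nonnegative entries there. So $\nabla\psi(\theta^{I'})\le m$, and $\psi$ is strictly convex in the direction $\theta^{I'}$. Hence
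\[\psi(\theta^{I'})<\theta^{I'}\cdot\nabla\psi(\theta^{I'})\le\theta^{I'}\cdot m .\]
For small $\eps$ we therefore have $\EE\exp(\vt^{I'}\cdot M(1))\le e^{-c}$ for all such $I'$.

Each term of (\ref{sum}) factorizes over the unit intervals $[k,k+1]$ with $k\le\max_jn_j$. If $k$ is none of the $n_j$, the factor is at most $e^{-c}$. The remaining factors, at most $d$ in number, are bounded by $\EE\exp(\sum_j\vt_j\sup_{u\le1}M_j(u))$. This is finite: the large negative jumps can be dropped, the large positive jumps form an independent nondecreasing process with a finite exponential moment at $\vt$, and the rest has bounded jumps. So the sum is at most $C\sum_ne^{-c\max_jn_j}<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.stat}]
By Lemma \ref{l.moment} and Theorem \ref{t.fixed}(iii), $\pi(H)<\infty$, and dominated convergence gives
\[t^\kappa e^{\gamma t}\,\EE_\pi[f_0(Q(0))f(Q(t));T>t]\to\pi(f_0H)\,\mu_R^{\rm QS}(f)\]
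for bounded measurable $f_0$ and continuous $f$ on $[0,\infty]^d$. By (\ref{disp}) and Lemma \ref{l.step}(i), applied from time $t/2$, we have $\min_{j\notin S}Q_j(t)\to\infty$ in $\tP_x$-probability. The laws $\PP_x$ and $\tP_x$ are equivalent on bounded time intervals. So for each $x$, Theorem \ref{t.fixed}(i) gives an integer $t$ with $\PP_x(H(Q(t))>0)>0$. Since $\pi$ is invariant, $\pi(H)>0$. This proves the first two assertions.

Let $E_t:=\{|Q(t)-qt|+|L(t)-\ell t|>\eps t\}$. As in (\ref{master}),
\[\PP_\pi(E_t,T>t)\le e^{-\gamma t}\int e^{\theta\cdot x}\,\tP_x(E_t)\,\pi(\dd x).\]
The integral is negligible by (\ref{disp}) and Lemma \ref{l.moment}, which proves the last assertion.
\end{proof}

\subsection{The exponent}

Call the network \emph{nondegenerate} if $D=N_+=N$. The Brownian network is then just $y+B$, killed on leaving the orthant. Up to a constant factor, there is one positive harmonic function $U$ of $B$ in the orthant that vanishes on the boundary. It is homogeneous of some degree $p$, and $\sP_tU=U$; see \cite{BS,DW}. Put $k:=|N|$. Then $p=k$ if $\Sigma$ is diagonal. If $k=2$, then $p=\pi/\arccos(-\varrho)$, where $\varrho$ is the correlation coefficient of $\Sigma$.

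\begin{proposition}\label{p.exp}
{\rm(i)} For a nondegenerate network satisfying {\rm[A1--A2]}, we have $\kappa=p+k/2$. Up to constant factors,
\[H(x)=e^{\theta\cdot x}\lim_{s\to\infty}K_s(U\circ\Pi)(x),\qquad
\mu_R^{\rm QS}(f)=\lim_{s\to\infty}\int_{\RR_+^N}U(y)\,K_s(fw_1)(\iota y)\,\dd y .\]

{\rm(ii)} Fix $P$, $A$ and a L\'evy process $J$, and let $X(t)=J(t)-Rct$. For Lebesgue-almost every $c$ for which {\rm[A1]} holds, the network is nondegenerate and $\Sigma$ is nonsingular. For these $c$, {\rm[A2]} holds provided that the law of $J(1)$ is not singular with respect to Lebesgue measure on the affine hull of its support.
\end{proposition}

\begin{proof}
(i) We have $\sS_\lambda U=\lambda^{-p/2}U$. Since the killed Brownian kernel is symmetric, also
\[\int U\,\sT_\lambda g\,\dd y=\lambda^{-(p+k)/2}\int Ug\,\dd y.\]
Comparison with Proposition \ref{p.pf} gives $a=p/2$ and $b=(p+k)/2$. It also shows that $\chi$ is proportional to $U$, and $\nu$ to $U(y)\,\dd y$. Substitute these in the definitions of $h$ and $\Lambda_s$.

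(ii) There are finitely many partitions $(S,N,F)$, so we fix one. Let $\psi_J$ be the Laplace exponent of $J$. The map $\Theta(z):=\Pi\nabla\psi_J(\Pi^\top z)$ is smooth on an open subset of $\RR^N$, with derivative $\Sigma$ at $\theta_N$. The equation $\Pi m=0$ reads $\Theta(\theta_N)=\Pi Rc$. The images under $\Theta$ of the hyperplanes $\{z_j=0\}$ and $\{(\bar R^\top z)_j=0\}$ are null sets. By Sard's theorem, so is the set of critical values. Since $\Pi R$ is onto, $\Pi Rc$ avoids these sets for almost every $c$. Then $\theta_j\neq0$ and $\eta_j\ne0$ for all $j\in N$, and $\Sigma$ is nonsingular. The latter means that $\Pi$ maps the affine hull of the support of $J(1)$ onto $\RR^N$, which gives the last claim.
\end{proof}

\section{Examples}\label{ex}

We first compare with the single node, and then look at networks in series.

\begin{example}
\emph{One node.} Let $d=1$, and assume [A1--A2]. Then $k=p=1$ and $\kappa=3/2$. If $X$ has no negative jumps, optional stopping gives $K_sU(x)=x$. So $\mu_L^{\rm QS}(\dd x)$ is proportional to $xe^{\theta x}\pi(\dd x)$. This is the form found in \cite{MPR}, where an analyticity condition takes the place of [A2].\hfill$\diamondsuit$
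\end{example}

\begin{example}
\emph{Nodes in series with independent inputs.} Let $p_{j,j+1}=1$ for $j<d$, let all other $p_{jk}$ vanish, and take $A=\{d\}$. Suppose that the $X_j$ are independent, with Laplace exponents $\psi_j$, and that [A1--A2] hold. Then (\ref{prog}) becomes the isotonic problem
\[\gamma=-\min\Big\{\sum_j\psi_j(\vt_j):\ 0\le\vt_1\le\dots\le\vt_d\Big\}.\]
Stability says that $\sum_{j\le n}\psi_j'(0)<0$ for all $n$. So $\theta_1>0$, and no node is filling. The minimizer cuts the line into blocks on which $\theta_j$ is constant. In the nondegenerate case the critical nodes are the last nodes of the blocks, and $\Pi X$ is the vector of block sums. These sums are independent, so
\[\kappa=\tfrac32\times(\text{number of blocks}).\]
A long busy period of the last node thus makes one node in each block critical. Nevertheless all workloads remain tight, both at time $0$ and at time $t$. A similar block structure governs the collision times in \cite{PR}.\hfill$\diamondsuit$
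\end{example}

\begin{example}\label{e.two}
\emph{Two nodes with correlated Brownian input.} Keep this routing, with $d=2$ and $A=\{2\}$. Let $X$ be a Brownian motion with unit variances, correlation $\varrho\in[0,1)$ and drift $(-r_1,-r_2)$, where $r_1>0$ and $r_1+r_2>0$. Conditions [A1--A3] hold, and solving (\ref{prog}) gives three open regimes.
\[
\renewcommand{\arraystretch}{2}
\begin{array}{c|c|c|c}
\text{regime}&\text{node 1}&\gamma&\kappa\\ \hline
r_1>r_2&\text{stable}&\dfrac{(r_1+r_2)^2}{4(1+\varrho)}&3/2\\
\varrho r_2<r_1<r_2&\text{critical}&\dfrac{r_1^2-2\varrho r_1r_2+r_2^2}{2(1-\varrho^2)}&1+\dfrac{\pi}{\arccos(-\varrho)}\\
r_1<\varrho r_2&\text{filling}&r_2^2/2&3/2
\end{array}
\]
In the middle regime $\kappa$ is irrational for all but countably many $\varrho$. In the last one, conditional on $T>t$, the upstream workload is tight at time $0$, while $Q_1(t)/t\to\varrho r_2-r_1>0$. Theorem \ref{t.stat} applies on the two boundaries as well.\hfill$\diamondsuit$
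\end{example}

\begin{example}
\emph{Condition {\rm[A3]} cannot be omitted.} In Example \ref{e.two} take instead $\varrho=-1/2$ and $0<r_1<r_2$. Then [A1--A2] hold, and Theorem \ref{t.fixed} applies with
\[\gamma=\tfrac12(r_1+r_2)^2+\tfrac16(r_2-r_1)^2 .\]
This network is a tandem of Brownian queues. By the Brownian version of Burke's theorem \cite{OY}, under $\PP_\pi$ the process $Q_2$ is a stationary reflected Brownian motion with unit variance and drift $-(r_1+r_2)$. So $\PP_\pi(T>t)$ has decay rate $(r_1+r_2)^2/2$, which is strictly smaller than $\gamma$. With negatively correlated inputs, the stationary network can therefore have exponentially more likely long busy periods than the network started from any fixed state.\hfill$\diamondsuit$
\end{example}

\end{document}
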